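\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for an inexact alternating projection method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bellavia, Rebegoldi and Silei on the global convergence of their inexact regularized alternating projection method under the Kurdyka-\L{}ojasiewicz property. Each iterate is compared with an exact projection taken with half the regularization parameter. This point is lifted so that the merit function has exactly the value of the objective at the iterate. Convergence and its rates then follow from a one-step estimate. The proof does not assume that the iterates are bounded, and it uses only the first of the two inexactness conditions of the method. For affine rank minimization, one of the two stopping tests of the inner Krylov solver can therefore be omitted.
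\end{abstract}

\section{Introduction}

Let $A,B\subseteq\R^n$ be nonempty closed sets, neither of which needs to be convex, and consider the feasibility problem
\begin{equation}\label{eq:problem}
\text{find } x\in A\cap B.
\end{equation}
Attouch, Bolte, Redont and Soubeyran \cite{ABRS} showed that alternating projections gain a global convergence guarantee, under the Kurdyka-\L{}ojasiewicz (KL) property, once each step is regularized by a proximal term. Bellavia, Rebegoldi and Silei \cite{BRS} extended this guarantee to a method, called iRAPM, in which the projection onto $B$ is only approximated. The approximation must pass two tests. It must achieve a fixed fraction of the best decrease available in the subproblem, and it must lie close to an exact projection. Their main result \cite[Theorem 3.6]{BRS} says that, if a merit function $F$ is a KL function, the iterates either tend to infinity in norm or converge to a stationary point. Rates are given in \cite[Theorem 3.7]{BRS}.

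\subsection{Contribution of the paper}

We prove both theorems from the definitions and elementary subdifferential calculus. Two choices make the proof short.

First, we compare the iterate with the exact step for the parameter $\mu_k/2$, whereas the method approximates the exact step for $\mu_k$. The length of the former is controlled by the decrease of the objective for every closed set $B$. The length of the latter is not, and this is where \cite{BRS} needs the second test.

Second, we choose the extra variable of $F$ so that the value of $F$ at the comparison point \emph{equals} the objective value at the start of the step. The KL inequality then bounds each step directly by a telescoping term, with no reference to the previous step.

The resulting proof needs no two-sided estimate of $F$ with error terms, no study of the set of limit points, no uniformized KL property and no recursion between consecutive steps. It also gives more. The second test is never used, so it can be removed from the method. Moreover, the argument in \cite{BRS} starts by assuming that the iterates are bounded, while ours needs only one convergent subsequence, as the stated alternative requires.

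\subsection{Related works}

The proof in \cite{BRS} specializes the abstract scheme of Bonettini, Ochs, Prato and Rebegoldi \cite[Theorem 5]{BOPR}, which also assumes boundedness. We take from \cite{BPR,BOPR,BRS} both the merit function and the idea of applying the KL inequality at a point that the method never computes.

Turning an approximate minimizer into a nearby exact minimizer of a penalized function is the idea behind the variational principles of Ekeland \cite{Ek} and of Borwein and Preiss \cite{BP}. Our halving of $\mu_k$ is an elementary instance of it. In \cite{XLP}, Xu, Li and Pong use a related Br\o{}ndsted--Rockafellar argument in a KL analysis with approximate subgradients. They treat bounded sequences and weakly convex functions, and the objective considered here is weakly convex only when $A$ and $B$ are convex.

The one-step telescoping estimate is the discrete form of \L{}ojasiewicz's length argument, as used for smooth descent methods by Absil, Mahony and Andrews \cite{AMA}. Arguing near a single limit point is also classical \cite{AMA,ABRS,ABS}. The standard nonsmooth theory \cite{ABS}, and its concise version by Lewis and Tian \cite{LT}, require small subgradients at the iterates themselves. This can fail in our setting, as an example in Section~\ref{sec:method} shows.

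\subsection{Outline}

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:main} recalls the method and contains the complete convergence proof. Section~\ref{sec:rank} draws a consequence for affine rank minimization.

\section{Preliminaries}\label{sec:prelim}

In this section we fix the notation and introduce the two functions on which the analysis is based.

\subsection{Notations and basic definitions}

We write $\|\cdot\|$ for the Euclidean norm, or the Frobenius norm in the case of matrices. For a nonempty closed set $A$, the function $\iota_A$ equals $0$ on $A$ and $+\infty$ elsewhere, and $\proj_A(x)$ is the set of points of $A$ nearest to $x$.

Let $f:\R^m\to\R\cup\{+\infty\}$ be finite at $u$. A vector $v$ lies in the \emph{Fr\'echet subdifferential} $\hat\partial f(u)$ if
$f(u')\ge f(u)+\langle v,u'-u\rangle+o(\|u'-u\|)$ as $u'\to u$. It lies in the \emph{limiting subdifferential} $\partial f(u)$ if there are $u^j\to u$ and $v^j\to v$ with $f(u^j)\to f(u)$ and $v^j\in\hat\partial f(u^j)$. In particular $\hat\partial f(u)\subseteq\partial f(u)$. The point $u$ is \emph{stationary} if $0\in\partial f(u)$. For differentiable $g$, the definition gives Fermat's rule:
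\begin{equation}\label{eq:fermat}
u \text{ minimizes } f+g\quad\Longrightarrow\quad -\nabla g(u)\in\hat\partial f(u).
\end{equation}

\begin{definition}\label{def:KL}
A proper, lower semicontinuous function $f$ has the \emph{KL property} at a point $\bar u$ with $\partial f(\bar u)\neq\emptyset$ if there are $\upsilon\in(0,+\infty]$, a neighborhood $\mathcal U$ of $\bar u$ and a continuous concave function $\phi:[0,\upsilon)\to[0,+\infty)$, with $\phi(0)=0$ and a continuous positive derivative on $(0,\upsilon)$, such that
\[
\phi'\bigl(f(u)-f(\bar u)\bigr)\,\|v\|\ge1
\]
whenever $u\in\mathcal U$, $0<f(u)-f(\bar u)<\upsilon$ and $v\in\partial f(u)$. It is a \emph{KL function} if this holds at every such $\bar u$.
\end{definition}

\subsection{The objective and the merit function}

Following \cite{BRS}, we associate with \eqref{eq:problem} the functions
\begin{equation}\label{eq:LF}
L(x,y)=\frac12\|x-y\|^2+\iota_A(x)+\iota_B(y),\qquad F(x,y,\rho)=L(x,y)+\frac12\rho^2,
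\end{equation}
where $\rho\in\R$. Adding a $C^1$ function translates both subdifferentials by its gradient, and the subdifferentials of a separable sum are Cartesian products \cite[Exercise 8.8(c), Proposition 10.5]{RW}. Hence, for $(x,y)\in A\times B$,
\begin{align}
\hat\partial F(x,y,\rho)&=\bigl(x-y+\hat\partial\iota_A(x)\bigr)\times\bigl(y-x+\hat\partial\iota_B(y)\bigr)\times\{\rho\},\label{eq:frechet}\\
\partial F(x,y,\rho)&=\partial L(x,y)\times\{\rho\}.\label{eq:limiting}
\end{align}

\section{The inexact regularized alternating projection method}\label{sec:main}

In this section we state the method, keeping a single inexactness condition, and then prove its convergence and its rates.

\subsection{The method}\label{sec:method}

\begin{algo}\label{alg}
Fix $(x^0,y^0)\in A\times B$, $\zeta\in(0,1]$, and parameters $\lambda_k\in[\lambda_-,\lambda_+]$, $\mu_k\in[\mu_-,\mu_+]$, where $\lambda_-,\mu_->0$. For $k=0,1,\ldots$ perform the following steps.

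\medskip\noindent\textsc{Step 1.} Choose
\begin{equation}\label{eq:xstep}
x^{k+1}\in\argmin_{x\in\R^n}\Bigl\{L(x,y^k)+\frac1{2\lambda_k}\|x-x^k\|^2\Bigr\}=\proj_A\Bigl(\frac{x^k+\lambda_ky^k}{1+\lambda_k}\Bigr).
\end{equation}
\textsc{Step 2.} With
\begin{equation}\label{eq:Q}
Q^{k+1}(y)=\frac1{2\mu_k}\|y-y^k\|^2+L(x^{k+1},y)-L(x^{k+1},y^k),
\end{equation}
choose $y^{k+1}\in B$ such that
\begin{equation}\label{eq:inexact}
Q^{k+1}(y^{k+1})\le\zeta\min Q^{k+1}.
\end{equation}
\end{algo}

Three comments relate Algorithm~\ref{alg} to \cite{BRS}.
\begin{itemize}
\item Put $y^k_{reg}=(y^k+\mu_kx^{k+1})/(1+\mu_k)$. Completing the square gives
\begin{equation}\label{eq:square}
Q^{k+1}(y)=\frac{1+\mu_k}{2\mu_k}\bigl(\|y-y^k_{reg}\|^2-\|y^k-y^k_{reg}\|^2\bigr),\qquad y\in B.
\end{equation}
So the minimizers of $Q^{k+1}$ are the exact projections $\hat y^{k+1}\in\proj_B(y^k_{reg})$. They satisfy \eqref{eq:inexact}, because $\min Q^{k+1}\le Q^{k+1}(y^k)=0$.

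\item The method iRAPM \cite[Algorithm 2]{BRS} is Algorithm~\ref{alg} with the additional requirement
\begin{equation}\label{eq:second}
\|y^{k+1}-\hat y^{k+1}\|^2\le-\frac{1-\zeta}{\zeta}\,Q^{k+1}(y^{k+1}).
\end{equation}
Every result below therefore applies to iRAPM.

\item Algorithm~\ref{alg} is strictly more general. Take $A=\{0\}$, $B=\{0\}\cup[1,2]$, $\zeta=1/3$ and $\mu_k=1+3\cdot2^{-k}$. Then $x^k=0$, $y^k=1+2^{-k}$ satisfies \eqref{eq:inexact} and violates \eqref{eq:second} at every iteration (see Appendix~\ref{app:example}). The exact projections stay at distance at least $1$ from $y^k$, and all subgradients of $L$ at the iterates have norm at least $1$. This is why we use a different comparison point.
\end{itemize}

\subsection{Convergence analysis}

From now on, $z^k=(x^k,y^k)$ is generated by Algorithm~\ref{alg}. The next lemma contains all that we need to know about the method.

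\begin{lemma}\label{lem:key}
The sequence $\{L(z^k)\}_{k\in\N}$ is nonincreasing. Set $s_k=\sqrt{L(z^k)-L(z^{k+1})}$. There is $C>0$, depending only on $\lambda_\pm,\mu_\pm,\zeta$, such that for every $k$ one can find $w^k\in A\times B\times\R$ and $v^k\in\hat\partial F(w^k)$ with
\begin{equation}\label{eq:key}
F(w^k)=L(z^k),\qquad \max\bigl\{\|z^{k+1}-z^k\|,\ \|w^k-(z^k,0)\|,\ \|v^k\|\bigr\}\le Cs_k.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$, and write $Q=Q^{k+1}$ and $p=L(z^k)-L(x^{k+1},y^k)$. The constants in $\bigO(\cdot)$ will depend only on $\lambda_\pm,\mu_\pm,\zeta$. Definition \eqref{eq:Q} reads
\begin{equation}\label{eq:identity}
L(z^k)-L(x^{k+1},y)=p+\frac1{2\mu_k}\|y-y^k\|^2+\bigl(-Q(y)\bigr),\qquad y\in B.
\end{equation}
By \eqref{eq:xstep} and \eqref{eq:inexact}, we have $p\ge\frac1{2\lambda_k}\|x^{k+1}-x^k\|^2$ and $-Q(y^{k+1})\ge-\zeta\min Q\ge0$. Thus, for $y=y^{k+1}$, the three terms on the right of \eqref{eq:identity} are nonnegative. This proves monotonicity and shows that each term is at most $s_k^2$, whence
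\[
0\le p\le s_k^2,\qquad \|z^{k+1}-z^k\|=\bigO(s_k),\qquad -\min Q\le s_k^2/\zeta .
\]

Let $\tilde y\in B$ minimize the coercive, lower semicontinuous function $Q(y)+\frac1{2\mu_k}\|y-y^k\|^2$. This function vanishes at $y^k$, so
\begin{equation}\label{eq:half}
\frac1{2\mu_k}\|\tilde y-y^k\|^2\le-Q(\tilde y)\le s_k^2/\zeta .
\end{equation}
By \eqref{eq:identity} and \eqref{eq:half}, the number $L(z^k)-L(x^{k+1},\tilde y)$ lies in $[0,(1+2/\zeta)s_k^2]$. Write it as $\rho^2/2$ with $\rho\ge0$, and set $w^k=(x^{k+1},\tilde y,\rho)$. Then $F(w^k)=L(z^k)$.

Fermat's rule \eqref{eq:fermat}, applied to the minimizers $x^{k+1}$ and $\tilde y$, gives
\[
y^k-x^{k+1}+\frac{x^k-x^{k+1}}{\lambda_k}\in\hat\partial\iota_A(x^{k+1}),\qquad
x^{k+1}-\tilde y+\frac{2(y^k-\tilde y)}{\mu_k}\in\hat\partial\iota_B(\tilde y).
\]
Hence, by \eqref{eq:frechet},
\[
v^k:=\Bigl(y^k-\tilde y+\frac{x^k-x^{k+1}}{\lambda_k},\ \frac{2(y^k-\tilde y)}{\mu_k},\ \rho\Bigr)\in\hat\partial F(w^k).
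\]
Since $\|x^{k+1}-x^k\|$, $\|\tilde y-y^k\|$ and $\rho$ are $\bigO(s_k)$, so are $\|w^k-(z^k,0)\|$ and $\|v^k\|$.
\end{proof}

\begin{remark}
The point $\tilde y$ is the exact step with $\mu_k$ replaced by $\mu_k/2$, and it is never computed. In \cite[Lemma 3.3]{BRS}, the value of $F$ at the comparison point of step $k$ is placed between $L(z^{k+1})$ and $L(z^k)$ plus an error, so the KL inequality at that point serves to estimate step $k+1$. The equality in \eqref{eq:key} lets it estimate step $k$ itself.
\end{remark}

We can now prove the main result, which contains \cite[Theorem 3.6]{BRS}.

\begin{theorem}\label{thm:main}
If $F$ is a KL function, then either $\|z^k\|\to\infty$, or $\{z^k\}_{k\in\N}$ converges to a stationary point of $L$ and $\sum_k\|z^{k+1}-z^k\|<\infty$.
\end{theorem}

\begin{proof}
Suppose that $\|z^k\|\not\to\infty$, so that a subsequence $z^{k_j}$ converges to some $z^*\in A\times B$. Since $L$ is continuous on $A\times B$ and $L(z^k)$ is nonincreasing,
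\[
r_k:=L(z^k)-L(z^*)\downarrow0,\qquad s_k^2=r_k-r_{k+1}\to0 .
\]
By \eqref{eq:key}, we have $w^{k_j}\to(z^*,0)$, $F(w^{k_j})\to F(z^*,0)$ and $v^{k_j}\to0$. Thus $0\in\partial F(z^*,0)$, and $z^*$ is stationary for $L$ by \eqref{eq:limiting}. If $r_k=0$ for some $k$, then by \eqref{eq:key} the sequence is constant from that index on, and we are done. So assume that $r_k>0$ for all $k$.

Take $\upsilon,\mathcal U,\phi$ from the KL property of $F$ at $(z^*,0)$, and let $\varepsilon>0$ be such that $\mathcal U$ contains the ball of radius $2\varepsilon$ about this point. Choose $k_0$ so that $r_k<\upsilon$ and $Cs_k<\varepsilon$ for $k\ge k_0$. If $k\ge k_0$ and $\|z^k-z^*\|<\varepsilon$, then $w^k\in\mathcal U$ and $F(w^k)-F(z^*,0)=r_k$, so
\begin{equation}\label{eq:KLk}
1\le\phi'(r_k)\|v^k\|\le C\phi'(r_k)s_k .
\end{equation}
Multiplying by $Cs_k$ and using the concavity of $\phi$, we get for these $k$
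\begin{equation}\label{eq:step}
\|z^{k+1}-z^k\|\le Cs_k\le C^2\phi'(r_k)(r_k-r_{k+1})\le C^2\bigl(\phi(r_k)-\phi(r_{k+1})\bigr).
\end{equation}
It follows that
\[
E_k:=\min\{\|z^k-z^*\|,\varepsilon\}+C^2\phi(r_k)
\]
satisfies $E_{k+1}\le E_k$ for every $k\ge k_0$. Indeed, if $\|z^k-z^*\|<\varepsilon$, this is \eqref{eq:step} and the triangle inequality, and otherwise neither summand can increase. As $E_{k_j}\to0$, we conclude that $E_k\to0$, and so $z^k\to z^*$. Therefore \eqref{eq:KLk} and \eqref{eq:step} hold for all large $k$, and for such $k$ summation gives
\begin{equation}\label{eq:tail}
\|z^k-z^*\|\le\sum_{i\ge k}\|z^{i+1}-z^i\|\le C^2\phi(r_k).
\end{equation}
In particular, the sequence has finite length.
\end{proof}

The proof uses the KL property only at the stationary point $(z^*,0)$. Its estimates also give the rates of \cite[Theorem 3.7]{BRS}.

\begin{theorem}\label{thm:rates}
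Suppose that $z^k\to z^*$ and that $F$ has the KL property at $(z^*,0)$ with $\phi(t)=ct^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$.
\begin{itemize}
\item[(i)] If $\theta=0$, then $z^k=z^*$ for all large $k$.
\item[(ii)] If $\theta\in(0,\frac12]$, then $\|z^k-z^*\|=\bigO(\tau^k)$ for some $\tau\in(0,1)$.
\item[(iii)] If $\theta\in(\frac12,1)$, then $\|z^k-z^*\|=\bigO\bigl(k^{-\frac{1-\theta}{2\theta-1}}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
If some $r_k$ vanishes, the sequence is eventually constant and all the claims hold. Otherwise, with $\kappa=(Cc(1-\theta))^{-2}$, inequalities \eqref{eq:KLk} and \eqref{eq:tail} say that, for all large $k$,
\[
r_k-r_{k+1}\ge\kappa r_k^{2\theta},\qquad \|z^k-z^*\|\le C^2c\,r_k^{1-\theta}.
\]

(i) For $\theta=0$, the first inequality contradicts $r_k\to0$.

(ii) Once $r_k\le1$, we have $0<r_{k+1}\le(1-\kappa)r_k$. The claim follows with $\tau=(1-\kappa)^{1-\theta}$.

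(iii) The convexity of $t\mapsto t^{1-2\theta}$ on $(0,\infty)$ gives
\[
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)\kappa .
\]
Summing, we obtain $r_k=\bigO(k^{-1/(2\theta-1)})$, and the claim follows.
\end{proof}

\section{Application to affine rank minimization}\label{sec:rank}

In this section $A$ is a nonempty affine subspace $\mathcal C$ of $\R^{n_1\times n_2}$, and $B$ is the set $\mathcal C_r$ of matrices of rank at most $r$. Matrix completion is the case in which $\mathcal C$ prescribes some of the entries. We use capital letters for the iterates.

In \cite{BRS}, the projection of $Y^k_{reg}$ onto $\mathcal C_r$ is approximated by the Lanczos process. It supplies candidates $W^\ell\in\mathcal C_r$ and lower bounds $c^\ell\le\operatorname{dist}(Y^k_{reg},\mathcal C_r)^2$, and it is stopped when two tests hold \cite[Eq.~(3.12)]{BRS}. The first is
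\begin{equation}\label{eq:test}
\|W^\ell-Y^k_{reg}\|^2\le\zeta c^\ell+(1-\zeta)\|Y^k-Y^k_{reg}\|^2 .
\end{equation}
The second enforces \eqref{eq:second}, and it requires a gap between the $r$-th and $(r+1)$-th approximate singular values. The first test alone is enough.

\begin{corollary}
Let $(X^0,Y^0)\in\mathcal C\times\mathcal C_r$, and let the parameters and Step 1 be as in Algorithm~\ref{alg}. Suppose that each $Y^{k+1}$ is a matrix $W^\ell\in\mathcal C_r$ satisfying \eqref{eq:test} for some $c^\ell\le\operatorname{dist}(Y^k_{reg},\mathcal C_r)^2$. Then either $\|(X^k,Y^k)\|\to\infty$, or $(X^k,Y^k)$ converges to a stationary point of $L$ at one of the rates of Theorem~\ref{thm:rates}.
\end{corollary}

\begin{proof}
Subtracting $\|Y^k-Y^k_{reg}\|^2$ from both sides of \eqref{eq:test} and using \eqref{eq:square}, we obtain \eqref{eq:inexact}. The set $\mathcal C_r$ is the zero set of the minors of order $r+1$. Hence $F$ is semialgebraic, has a closed domain and is continuous on it. By \cite[Theorem 3.1]{BDL}, such a function has the KL property at each stationary point, with $\phi(t)=ct^{1-\theta}$ for some $c>0$ and $\theta\in[0,1)$. This is all that the proofs of Theorems~\ref{thm:main} and~\ref{thm:rates} require.
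\end{proof}

\section{Conclusions and perspectives}

We have derived the convergence of iRAPM, and its rates, from one lemma and a one-step estimate. The proof shows that a fixed fraction of the optimal decrease is a sufficient accuracy requirement on any closed set $B$, convex or not. For a given subproblem, omitting the second stopping test cannot increase the number of Lanczos steps. It may change the number of outer iterations, and its effect on the total cost remains to be assessed numerically.

\appendix
\section{Additional proofs}

\subsection{Verification of the example in Section~\ref{sec:method}}\label{app:example}

Put $t=2^{-k}\in(0,1]$, so that $y^k=1+t$, $y^{k+1}=1+t/2$ and $\mu_k=1+3t$. Then $y^k_{reg}=(1+t)/(2+3t)\in(0,1/2)$, and its only projection onto $B$ is $\hat y^{k+1}=0$. Since $(1+t)^2\le1+3t$,
\[
\min Q^{k+1}=-\frac{3t(1+t)^2}{2(1+3t)}\ge-\frac{3t}2,\qquad
Q^{k+1}(y^{k+1})=\frac{t^2}{8(1+3t)}-\frac t2-\frac{3t^2}8\in\Bigl(-t,-\frac t2\Bigr].
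\]
Thus \eqref{eq:inexact} holds with $\zeta=1/3$. Condition \eqref{eq:second} fails, because $(1+t/2)^2\ge2t>-2Q^{k+1}(y^{k+1})$. Finally, $\partial\iota_B(y^k)\subseteq[0,\infty)$, so the second component of every element of $\partial L(0,y^k)$ is at least $y^k>1$.

\end{document}
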